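# Packing Density with Lifetime Predictions: Tight Bounds and a Limit on Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetime-aware VM allocators are evaluated by packing density, the utilization of the non-empty machines, but their robustness guarantees concern total machine usage time. In this paper, we show that these guarantees cannot be extended to time-averaged packing density. We work in the model of Barbalho et al. (2023), with one resource, identical machines and no migration. Lifetimes lie in $[1,\mu]$, and we bound the load by $m\ge\sqrt{\log_2\mu}$. For every fixed prediction error factor $\rho\le\mu$, we determine the optimal deterministic competitive ratio up to a factor depending only on $\rho$. With exact predictions it is $\Theta(\sqrt{\log\mu})$, regardless of $m$. Any fixed error $\rho>1$ adds a term of order $e^{\sqrt{2\ln\rho\ln m}}/\sqrt{\ln m}$ until this term reaches $\mu$, after which the ratio keeps growing without bound in $m$. The added term is unavoidable even for randomized algorithms that know all future requests.

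## 1 Introduction

A cloud allocator that knows how long virtual machines (VMs) will run can group those that finish together. In practice it only has predictions. Barbalho et al. (2023) proved that this is enough for total machine usage time. If the predictions have error factor $\rho$ and the lifetimes span a factor $\mu$, their algorithm is $O(\rho\log(\rho\mu))$-competitive, however large the system is.

Their experiments and production measurements use a different objective, *packing density*, which they regard as the better indicator of quality. This leaves a gap between what is proved and what is measured. It is natural to hope that a better algorithm or analysis would close it.

In this paper, we show that for time-averaged density the gap cannot be closed in the worst case. For every $\rho>1$, no competitive ratio can be bounded in terms of $\rho$ and $\mu$ alone (§3.2). The ratio must depend on the peak load $m$. When $m$ is polynomial in $\mu$, it is already $\exp(\Theta(\sqrt{\log\mu}))$, which exceeds every power of $\log\mu$. With $\mu$ fixed and $m\to\infty$, it has order $\mu\log m/\log\log m$, so the linear dependence on $\mu$ that predictions were meant to remove comes back.

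We then design a deterministic algorithm that matches our lower bounds for each fixed $\rho$ (§3.3). With exact predictions its ratio is $O(\sqrt{\log\mu})$ at every load, so the dependence on $m$ is caused entirely by prediction error. The algorithm of Barbalho et al. incurs this dependence even with exact predictions, because it rounds lifetimes into doubling classes.

## 2 Background and motivation

### 2.1 Two measures of packing quality

Let $v(t)$ be the total size of the VMs running at time $t$, and let $N(t)$ be the number of non-empty machines. The usage time is $\int N$. The packing density at time $t$ is $v(t)/N(t)$, taken to be $0$ when the system is empty.

Barbalho et al. define density per instant and report averages. We average uniformly over time. The weighting matters: if instant $t$ is weighted by $N(t)$, the average becomes $\int v/\int N$, which is usage time again. Under uniform weights, good packing at the peak cannot make up for poor packing in quieter periods.

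### 2.2 Bounded errors compound

**Example 1.** *At time 0, batches $1,\dots,n$ of tiny VMs arrive, with total sizes $q^n,q^{n-1},\dots,q$. One more VM fills a machine until time $2^n$. A VM of batch $i$ normally lives for $2^{i-1}$, but with small probability it is a "straggler" and lives for $2^i$. The allocator cannot identify stragglers, so during $[2^{i-1},2^i)$ they hold about $q^{n-i+1}$ machines. The load in that period is only about $q^{n-i}$. The density is thus about $1/q$ from time 1 until time $2^n$. An allocator that knew the true lifetimes would put all stragglers on one machine and keep constant density.*

Here usage time suffers only a constant factor. Density suffers because each batch spoils the period in which the next batch should be well packed. Taking $q=2^n$ suggests a loss of $2^n$ at peak load $2^{n^2}$. The results below identify the exact trade-off.

## 3 Main results

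### 3.1 The packing density problem

**Model.** Finitely many VMs arrive one by one. VM $j$ has an arrival time $a_j$, a size $s_j\in(0,1]$, a prediction $\hat\ell_j$, and an unknown random lifetime $L_j\in[1,\mu]$. The lifetimes are independent. The VM runs during $[a_j,a_j+L_j)$ and must be placed on arrival, irrevocably, on a machine of unit capacity. The allocator observes departures as they happen. Almost surely, $v(t)\le m$ for all $t$. We use the accuracy assumption of Barbalho et al.

**Assumption 1.** *For known $\alpha,\beta\ge1$, every VM satisfies $L_j\le\alpha\hat\ell_j$ almost surely and $\hat\ell_j\le\beta\,\mathbb EL_j$.*

With $u_j=\alpha\hat\ell_j$ and $\rho=\alpha\beta$, this reads
$$L_j\le u_j\le\rho\,\mathbb EL_j.$$
Predictions are exact when $\rho=1$.

The goal is to maximize $\mathrm{PD}=\int v(t)/N(t)\,dt$, which is the time average up to a normalization common to all algorithms. Let OPT be the largest PD of an assignment that knows all requests and true lifetimes. An algorithm is *$c$-competitive* if $\mathbb E\,\mathrm{OPT}\le c\,\mathbb E\,\mathrm{PD}$ on every instance.

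**Parameters.** Throughout, $\rho\ge1$ is fixed, $\mu\ge\max\{4,\rho\}$ and $m\ge\sqrt{\log_2\mu}$. Implicit constants may depend on $\rho$, but not on $\mu$ or $m$. Let $r=\ln\rho$, and for $M\ge1$ define
$$\Gamma(M)=\frac{e^{A}}{1+A},\qquad\text{where } A=\sqrt{2r\ln M}.$$
Let $m_*$ solve $\Gamma(m_*)=\mu$, with $m_*=\infty$ if $\rho=1$. Finally, let
$$F=\begin{cases}\Gamma(m)&\text{if } m\le m_*,\\[4pt] \mu\left(1+\dfrac{z}{\ln(\mu+z)}\right)&\text{if } z:=\ln(m/m_*)>0.\end{cases}$$
Thus $F=1$ for exact predictions. For $\rho>1$, the transition occurs at $m_*=\mu^{(1/2+o(1))\log_\rho\mu}$ as $\mu\to\infty$.

### 3.2 Limits on robustness

**Theorem 1.** *Under Assumption 1 and the parameter conventions above:*

*(a) Every randomized algorithm has competitive ratio $\Omega(F)$, even if it knows all requests and lifetime distributions in advance.*

*(b) Every deterministic online algorithm has competitive ratio $\Omega(\sqrt{\log\mu})$, even if it knows each lifetime on arrival.*

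We remark that part (a) needs very little uncertainty. Each lifetime equals a known value with probability arbitrarily close to one, and is otherwise $\rho$ times longer. Rounding can create the same uncertainty.

**Corollary 1.** *Algorithm 1 of Barbalho et al., which runs First-Fit separately on each class $\hat\ell_j\in[2^{i-1},2^i)$, has competitive ratio $\Omega\big(\min\{\mu,\ e^{\sqrt{2\ln2\,\ln m}}/\sqrt{\ln m}\}\big)$ even with exact predictions.*

Both statements are proved in Appendix A.

### 3.3 The Deadline Tree algorithm

**Algorithm.** Corollary 1 shows that lifetime classes must become finer as they fill up. Call $d_j=a_j+u_j$ the *deadline* of VM $j$. A *dyadic interval* has the form $[c2^k,(c+1)2^k)$ with $c,k\in\mathbb Z$. The *cohort* of $j$ is the dyadic interval $D$ with $d_j\in D$ and $|D|\le u_j<2|D|$. Since $1\le u_j\le\rho\mu$, there are at most $K=\lfloor\log_2(\rho\mu)\rfloor+1$ cohort lengths.

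We keep a numbered list of shared machines. In addition, each cohort $D$ has a private machine $(D,I)$ for every dyadic interval $I\subseteq D$. These form a binary tree with root $(D,D)$.

> **Algorithm 1** Deadline Tree
>
> For an incoming VM $j$ of cohort $D$, apply the first rule that is available.
>
> 1. If the total size of the VMs of $D$ so far, including $j$, is at most $1/(2\sqrt K)$, use the lowest-numbered shared machine where $j$ fits.
> 2. If $s_j>1/2$, give $j$ a machine of its own.
> 3. Use $(D,I)$ for the longest $I\ni d_j$ such that $s_j$ plus the total size ever assigned to $(D,I)$ is at most 1.

The algorithm needs neither $m$ nor the lifetime distributions.

**Theorem 2.** *Under Assumption 1 and the parameter conventions above, Deadline Tree is $O(F+\sqrt{\log\mu})$-competitive for packing density. Its expected usage time is also within a factor $O(\sqrt{\log\mu})$ of the expected optimal usage time.*

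Together, the theorems show that **the optimal deterministic ratio is $\Theta(F+\sqrt{\log\mu})$**. The same holds for randomized algorithms whenever $F\ge\sqrt{\log\mu}$. See Appendix B for the proof of Theorem 2.

## 4 Related Work

**Usage time.** Li et al. (2014) introduced the usage-time objective for dynamic bin packing, and Ren & Tang (2016) studied classification by departure time. Azar & Vainstein (2019) proved the tight deterministic bound $\Theta(\sqrt{\log\mu})$ for known lifetimes. Our Rule 1 is their idea of pooling lightly loaded classes, and Theorem 1(b) uses their adversary. Liu & Tang (2022; 2024) treat adversarial multiplicative errors and obtain tight bounds. Buchbinder et al. (2020) add load predictions, and their guarantees improve as the average load grows. All of these results concern usage time. We know of no earlier competitive analysis of time-averaged density.

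**Mispredicted lifetimes.** The closest work is Barbalho et al. (2023). Their Theorem 2 uses one batch with rare stragglers to show that Assumption 1 is needed for usage time. We chain such batches while respecting the assumption. Our Lemma 3 extends their volume and span estimates to all concave functions of the load. Ling et al. (2025) observe that rare mispredictions tie up whole hosts. Lee & Tang (2026) find experimentally that departure-time classes beat duration classes with exact information but are more sensitive to errors.

## 5 Conclusion

Prediction errors that cost a constant factor in usage time can cost an unbounded factor in time-averaged packing density. We determined this loss for deterministic algorithms at every fixed error level. The hard instances use tiny VMs and loads spanning many orders of magnitude, so they limit worst-case guarantees and do not contradict production measurements. The sharp dependence on a growing $\rho$ remains open, as does the randomized ratio when $F\ll\sqrt{\log\mu}$.

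## A Proof of Theorem 1

### A.1 Noisy predictions

Part (a) is trivial for $\rho=1$, so let $\rho>1$. The following lemma generalizes Example 1.

**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be reals and $q_1,\dots,q_n$ positive integers. Set $t_0=1$ and $t_i=t_{i-1}+(\rho-1)\ell_i$. Suppose that $1\le\ell_i\le\min\{t_{i-1},\mu/\rho\}$ for all $i$, and that $\prod_i(1+q_i)\le m$. Then every algorithm as in Theorem 1(a) has competitive ratio at least*
$$\frac{t_n}{2\big(1+(\rho-1)\sum_i\ell_i/q_i\big)}.$$

We first derive the theorem from the lemma.

**Loads up to $m_*$.** Let $m'=\min\{m,m_*\}$, $A=\sqrt{2r\ln m'}$ and $\kappa=1+A$. We may assume $\Gamma(m')\ge3$, since otherwise $F<3$. Let $n\ge0$ be the largest integer with $\rho^n\le\Gamma(m')/3$, or equivalently $nr+\ln(3\kappa)\le A$. Choose
$$\ell_i=\rho^{i-1},\qquad q_i=\lceil\kappa\ell_i\rceil.$$
Then $t_i=\rho^i$, and $\ell_i\le\mu/\rho$ because $\Gamma(m')\le\mu$. Since $1+q_i\le3\kappa\ell_i$,
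$$\ln\prod_i(1+q_i)\le n\ln(3\kappa)+\frac{rn^2}{2}\le\frac{(nr+\ln(3\kappa))^2}{2r}\le\ln m'.$$
Moreover, $(\rho-1)\sum_i\ell_i/q_i\le(\rho-1)n/\kappa\le(\rho-1)/r\le\rho$, and $t_n>\Gamma(m')/(3\rho)$. Lemma 1 gives the ratio $\Gamma(m')/(12\rho^2)$.

**Loads above $m_*$.** Append to the preceding sequence $n'=\lfloor z/(2\ln(\mu+z))\rfloor$ further steps, each with
$$\ell=\max\{1,\mu/(3\rho)\},\qquad q=\lceil n'\ell\rceil.$$
We have $\ell\le\min\{t_n,\mu/\rho\}$. Also $1+q\le3n'\ell\le n'\mu\le(\mu+z)^2$, so the product grows by a factor of at most $e^z=m/m_*$. The term $(\rho-1)\sum_i\ell_i/q_i$ grows by at most $\rho-1$. The final time is at least $\frac{\mu}{3\rho}(1+(\rho-1)n')$. The ratio is therefore $\Omega(\mu(1+n'))=\Omega(F)$, which proves part (a).

*Proof of Lemma 1.* Define integers by $y_n=1$, $x_i=q_iy_i$ and $y_{i-1}=y_i+x_i$. Then $y_i=1+\sum_{k>i}x_k$ and $y_0=\prod_i(1+q_i)\le m$.

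Cover $[0,t_n)$ with back-to-back *background* VMs of size 1, with deterministic lifetimes $L_j=u_j\in[1,2)$. Let $g$ be a large integer. Batch $i$ consists of $gx_i$ VMs of size $1/g$, arriving at time $t_{i-1}-\ell_i$, with $u_j=\rho\ell_i$. Each is independently a *straggler* with probability $g^{-1/2}$. Stragglers live for $\rho\ell_i$ and leave at $t_i$. The other VMs live for $\ell_i$ and leave at $t_{i-1}$.

Assumption 1 holds, and the load never exceeds $y_0$. The total size $Z$ of the stragglers satisfies $\mathbb EZ\to0$ as $g\to\infty$.

Consider any algorithm, and condition on its placement of batch $i$. This placement is independent of which VMs in the batch are stragglers. Repeatedly inspect a new VM of the batch on an unmarked machine, and mark the machine if the VM is a straggler. Stop after $g$ inspections or $x_i$ marks.

While fewer than $x_i$ machines are marked, at least $g$ VMs of the batch lie on unmarked machines, so the next inspection is possible. Hence the stragglers of the batch occupy at least $x_i$ machines, except with probability at most $\Pr[\mathrm{Bin}(g,g^{-1/2})<x_i]=o(1)$.

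During $[t_{i-1},t_i)$ the load is at most $y_i+Z$. Since density never exceeds 1, the expected density in this period is at most $y_i/x_i+o(1)=1/q_i+o(1)$. Thus
$$\mathbb E\,\mathrm{PD}\le1+(\rho-1)\sum_i\ell_i/q_i+o(1).$$

With probability $1-o(1)$ we have $Z\le1$. An offline solution can then use one machine for all stragglers, one for the background, and at most $x_i$ for the rest of batch $i$. At a time $t\in[0,t_n)$, let $y$ be 1 plus the sum of $x_i$ over the batches that have arrived and satisfy $t<t_{i-1}$. The load is at least $y$, and at most $y+1$ machines are non-empty. So $\mathbb E\,\mathrm{OPT}\ge(1-o(1))t_n/2$. Letting $g\to\infty$ completes the proof. □

*Proof of Corollary 1.* Take the construction for loads up to $m_*$ with $\rho=2$. Shorten every straggler by a small $\varepsilon>0$, and give every VM its true lifetime as its prediction. All of batch $i$ now lies in the class $[2^{i-1},2^i)$, so the placement is still independent of which VMs are stragglers. The upper bound on $\mathbb E\,\mathrm{PD}$ increases by at most $n\varepsilon$, and the bound on OPT is unchanged. Some realization of the lifetimes is then the required instance. □

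### A.2 Exact predictions

For part (b), let $k=\lfloor\sqrt{\log_2\mu}\rfloor\le m$ and $T=\lceil k\mu\rceil$. At each time $0,\dots,T-1$, release VMs of size $1/k$ with lifetimes $1,2,4,\dots,2^{k^2-1}$, in this order, and set $u_j=L_j$. Stop the round as soon as the algorithm has $k$ non-empty machines, possibly before releasing anything.

A full round has total size $k$, so this condition is always reached. Hence $N\le k$ at all times, and on $[0,T)$ we have $N=k$ and $1\le v\le k$.

The last VM of each non-empty round goes to an empty machine. The lifetimes of these VMs therefore sum to at most $\int N\le k(T+\mu)\le2kT$. A round whose last lifetime is $\ell$ contributes at most $2\ell/k$ to $\int v$. Thus $\int v\le4T$ and
$$\mathrm{PD}\le4T/k+\mu\le5T/k.$$

For VMs of common size $1/k$, there is an offline assignment whose machine count $N^*$ satisfies $\int N^*\le2\int\lceil v\rceil$ (Buchbinder et al., 2020, Theorem 3.1). Here this is at most $12T$. By Cauchy–Schwarz, $\mathrm{OPT}\ge\int_0^T1/N^*\ge T/12$. The ratio is at least $k/60$. □

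## B Proof of Theorem 2

Throughout this section, $C$ denotes a constant depending only on $\rho$, which may change from line to line. We use the following deterministic quantities:

- $\pi_j(t)$ is the probability that $j$ runs at time $t$, and $\bar v=\sum_js_j\pi_j=\mathbb Ev$.
- $W_j=[a_j,d_j)$ is the *window* of $j$, and $w=\sum_js_j\mathbf 1_{W_j}\ge\bar v$.
- $\tilde W_j=[a_j,a_j+2u_j)$ is the *doubled window*, and $\tilde w=\sum_js_j\mathbf 1_{\tilde W_j}$.
- $\delta(t)=\mathbb E[v(t)/N(t)]$ for Deadline Tree, and $P=\int\delta=\mathbb E\,\mathrm{PD}$.
- $V(x)=\int\min\{\bar v/x,1\}$.

Density is at most $\min\{v,1\}$, so Jensen's inequality gives $\mathbb E\,\mathrm{OPT}\le V(1)$. For the density guarantee it therefore suffices to prove
$$V(1)\le C(F+\sqrt K)P.$$

### B.1 Counting machines

For a cohort $D$, let $D^+$ be the union of $D$ and the two preceding dyadic intervals of the same length. Every VM of $D$ has $W_j\subseteq D^+$ and arrives before $D$ starts. Each time lies in at most $3K$ of the intervals $D^+$.

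Let $\sigma_D$ be the total size of the cohort. Comparing expected volumes gives $\sigma_D|D|/\rho\le m|D^+|$. Hence $\sigma_D\le3\rho m$ and
$$w\le9\rho Km.\tag{1}$$
Call $D$ *heavy* if $\sigma_D>1/(2\sqrt K)$. Only heavy cohorts use Rules 2 and 3.

**Lemma 2.** *For each heavy $D$ there are deterministic intervals $Q_{D,i}\subseteq D^+$, $i\ge0$, of length at most $3\cdot2^{-i}|D|$, such that with $J=\sum_{D\text{ heavy}}\sum_{i\ge0}\mathbf 1_{Q_{D,i}}$,*
$$N\le4\sqrt K+12w+4J.\tag{2}$$
*Moreover,*
$$N\le7K+4\tilde w.\tag{3}$$

*Proof.* The shared machines hold load at most $\frac32\sqrt K$, in VMs of size at most $1/2$. A shared machine receives a VM only when all lower-numbered ones are more than half full. So at most $3\sqrt K+1\le4\sqrt K$ are used.

Fix a heavy cohort $D$. Let $N_D$ count its non-empty machines from Rules 2 and 3, and let $w_D$ be its contribution to $w$. Call a tree node *full* once it has been assigned total size above $1/2$. Every proper ancestor of a used node is full, because it rejected a VM of size at most $1/2$.

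A node that is non-empty at time $t$ is thus the root or a child of a full node whose interval ends after $t$. Each full node whose interval starts after $t$ contributes more than $1/2$ to $w_D(t)$. So does each non-empty machine from Rule 2. If $h_D(t)$ counts the full nodes whose intervals contain $t$, then
$$N_D\le\mathbf 1_{D^+}+4w_D+2h_D.$$

Let $Q_{D,0}=D^+$. For $i\ge1$ with $\sigma_D>i/2$, let $\tau_i$ be the largest $\tau$ such that the cohort's VMs with $d_j\ge\tau$ have total size above $i/2$. Set $Q_{D,i}=D\cap[\tau_i,\tau_i+2^{-i}|D|)$. The remaining $Q_{D,i}$ are empty.

Suppose $h_D(t)\ge2i$ with $i\ge1$. Then $t\in D$, and the nodes containing $t$ at depths $i,\dots,2i-1$ are full. Their VMs have total size above $i/2$, and their deadlines exceed $t-2^{-i}|D|$. So $\tau_i>t-2^{-i}|D|$. Either $t\in Q_{D,i}$ or $t<\tau_i$. In the latter case $w_D(t)>i/2$, since the whole cohort has arrived. It follows that
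$$\lfloor h_D/2\rfloor\le2w_D+\sum_{i\ge1}\mathbf 1_{Q_{D,i}}.$$
Hence $N_D\le12w_D+4\sum_{i\ge0}\mathbf 1_{Q_{D,i}}$, which gives (2).

For (3), note that doubled windows last at least until the end of $D$. Until then, every full node and every non-empty machine from Rule 2 contributes more than $1/2$ to $\tilde w$. At most $3K$ roots are non-empty, so $N\le4\sqrt K+3K+4\tilde w$. □

### B.2 Relating predicted and true loads

**Lemma 3.** *For every $x>0$,*
$$\int\min\{w/x,1\}\le\rho V(x),\qquad\int\min\{\tilde w/x,1\}\le2\rho V(x).$$
*Consequently, $\int\phi(w)\le\rho\int\phi(\bar v)$ for every concave, nondecreasing, Lipschitz $\phi$ with $\phi(0)=0$.*

*Proof.* Order the VMs by nonincreasing deadline. At time $t$, distribute a budget $x$ greedily in this order among the VMs whose windows contain $t$, giving each at most its size. Let $\omega_j(t)$ be the share of $j$, so that $\sum_j\omega_j=\min\{w,x\}$.

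During $W_j$, the windows that precede $j$ in the order may start but cannot end. Thus $\omega_j$ is nonincreasing on $W_j$, and
$$\int\pi_j\omega_j=\mathbb E\int_{a_j}^{a_j+L_j}\omega_j\ \ge\ \frac{\mathbb EL_j}{u_j}\int\omega_j\ \ge\ \frac1\rho\int\omega_j.$$
Summing over $j$ and using $\sum_j\pi_j\omega_j\le\min\{\bar v,x\}$ proves the first claim. The second follows by replacing $u_j$ with $2u_j$. The last holds because, on a bounded range, $\phi$ is a nonnegative mixture of the functions $\min\{\cdot,x\}$. □

Next we compare $J$ with the true load, using a standard almost-orthogonality argument across scales.

**Lemma 4.** *There are deterministic functions $G$ and $X$ with*
$$J\le6\rho G+X,\qquad0\le G\le\min\{3K,2\sqrt K\,\bar v\},\qquad\int X^2\le CK\,V(\sqrt K).$$

*Proof.* All sums over cohorts here range over heavy cohorts. Let $f_D=\sigma_D^{-1}\sum_js_j\pi_j$, summed over the VMs of $D$. This function takes values in $[0,1]$ and vanishes outside $D^+$. It has total variation at most 2 and integral at least $|D|/\rho$. So $G=\sum_Df_D$ satisfies the stated bounds, and
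$$\sum_D|D|\le\rho\int G\le3\rho K\,V(\sqrt K).\tag{4}$$

Let $c_{D,i}=|Q_{D,i}|/\int f_D\le3\rho2^{-i}$, and define
$$X_{D,i}=\mathbf 1_{Q_{D,i}}-c_{D,i}f_D,\qquad X=\sum_{D,i}X_{D,i}.$$
Then $J\le6\rho G+X$. Each $X_{D,i}$ vanishes outside $D^+$ and has integral zero. Its total variation is at most $8\rho$, and its $L^1$ norm is at most $6\cdot2^{-i}|D|$.

Fix $i$ and $D$. Since $X_{D',i}$ has integral zero, $|\int X_{D,i}X_{D',i}|$ is at most $6\cdot2^{-i}|D'|$ times the variation of $X_{D,i}$ on $D'^+$. The intervals $D'^+$ of a given length split into three families of disjoint intervals, so these variations sum to at most $24\rho$. Adding over the dyadic lengths $|D'|\le|D|$ gives
$$\sum_{D':\,|D'|\le|D|}\Big|\int X_{D,i}X_{D',i}\Big|\le288\rho\,2^{-i}|D|.$$
Hence $\|\sum_DX_{D,i}\|_2^2\le576\rho\,2^{-i}\sum_D|D|$. The triangle inequality over $i$, together with (4), completes the proof. □

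The right-hand side of (2) is deterministic. Taking expectations in $v=(v/N)\cdot N$ and applying Lemma 4 gives
$$\bar v\le C\delta\,\big(\sqrt K+w+G+|X|\big).\tag{5}$$

### B.3 A concave test function

The next lemma is the source of the function $\Gamma$ in the upper bound.

**Lemma 5.** *If $x>0$, $M\ge1$ and $w\le Mx$ everywhere, then*
$$V(x)\le\int\min\left\{2e\rho^3\,\Gamma(M)\,\frac{\bar v}{\max\{w,x\}},\ \frac{2\bar v}{x}\right\}.$$

*Proof.* If $\rho=1$, then $\bar v=w$ and the claim is immediate. Let $\rho>1$. After dividing $\bar v$ and $w$ by $x$, we may assume $x=1$. For $y\in[1,M]$ define
$$\xi(y)=\sqrt{(1+2r)^2+2r\ln(M/y)},\qquad\Phi(y)=(1+\xi(y))e^{-\xi(y)}\le1.$$
Then $\Phi'(y)=re^{-\xi(y)}/y$. Since $\xi\ge2r$, this derivative is decreasing and $\Phi'(1)\le\Phi(1)/2$. Also $A\le\xi(1)\le A+1+2r$ for $A=\sqrt{2r\ln M}$, so $1/\Phi(1)\le e\rho^2\Gamma(M)$.

We claim that for $1\le y\le y'\le M$,
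$$\Phi(y)-\Phi(y')/\rho\le r\,y/y'.\tag{6}$$
Write $b=\xi(y')\ge1$ and $\Delta=\xi(y)-b\ge0$. Using $e^{\Delta-r}\ge1+\Delta-r$, the left-hand side satisfies
$$e^{-b-\Delta}\big[1+b+\Delta-(1+b)e^{\Delta-r}\big]\le re^{-b-\Delta}\big[1+b-b\Delta/r\big].$$
If $\Delta\ge2r$, the last bracket is nonpositive. Otherwise we bound it by $e^{b-b\Delta/r}$ and obtain at most
$$re^{-\Delta-b\Delta/r}\le re^{-(\Delta^2+2b\Delta)/(2r)}=r\,y/y'.$$
This proves (6).

Now set $\phi(y)=y$ on $[0,1]$ and $\phi(y)=2\Phi(y)/\Phi(1)-1$ on $[1,M]$. This function is concave and nondecreasing, with $\phi(y)\le y$. Let $\gamma=1-1/\rho$, so that $\gamma\le r\le\rho\gamma$. For $0\le y\le y'\le M$ define
$$H(y,y')=\phi(y)-\phi(y')/\rho+\gamma\min\{y,1\}.$$
Monotonicity of $\phi$ gives $H\le2\gamma y$. We also have
$$H(y,y')\le\frac{2r}{\Phi(1)}\cdot\frac{y}{\max\{y',1\}}.$$
For $y\ge1$ this is (6). For $y<1\le y'$ it follows from $H(y,y')\le yH(1,y')$. For $y'<1$ it follows from $H\le2\gamma y$.

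By Lemma 3, $\int H(\bar v,w)\ge\gamma V(1)$. Inserting the two upper bounds on $H$ and dividing by $\gamma$ proves the lemma. □

**Lemma 6.** *If $x\ge\sqrt K$, $M\ge1$ and $w\le Mx$ everywhere, then $V(x)\le C(\Gamma(M)+\sqrt K)P$.*

*Proof.* We bound the integrand in Lemma 5. Let $y=\max\{w,x\}$, and let $\lambda$ be a large constant.

At times with $|X|>\lambda y$, the integrand is at most $2y/x\le2(y/x)^2\le2X^2/(\lambda x)^2$. The function $xV(x)=\int\min\{\bar v,x\}$ is nondecreasing in $x$, so Lemma 4 gives $\int X^2\le Cx^2V(x)$. For $\lambda$ large enough, these times contribute at most $V(x)/2$.

At all other times, (5) and $G\le3K$ give $\bar v\le C\delta\max\{y,K\}$. If $y\ge K$, the first term of the minimum is at most $C\Gamma(M)\delta$. If $y<K$, the second term is at most $CK\delta/x\le C\sqrt K\delta$. Integrating and rearranging proves the lemma. □

### B.4 Completing the proof

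**Loads up to $m_*$.** For every $c\ge1$,
$$\Gamma(cm)\le\max\{c,\ \rho^2\Gamma(m)\}.$$
Indeed, let $A$ and $A'$ be the exponents for $m$ and $cm$. Either $A'\le\ln c$, or $A'-A=2r\ln c/(A'+A)\le2r$.

By (1), Lemma 6 applies with $x=\sqrt K$ and $M=9\rho\sqrt K\,m$. It gives
$$V(\sqrt K)\le C(\Gamma(m)+\sqrt K)P.$$
By Lemmas 3 and 4, the times with $w>\sqrt K$ or $|X|>\sqrt K$ have measure at most $CV(\sqrt K)$. At all other times, (5) and $G\le2\sqrt K\bar v$ give $\bar v\le C\sqrt K\delta(1+\bar v)$, and hence $\min\{\bar v,1\}\le C\sqrt K\delta$. Therefore
$$V(1)\le CV(\sqrt K)+C\sqrt KP\le C(\Gamma(m)+\sqrt K)P.$$

**Loads above $m_*$.** Apply Lemma 6 with $M=m_*$ and $x=9\rho Ke^z$. Since $K\le\rho\mu$, we get
$$V(x)\le C\mu P.\tag{7}$$
It remains to descend from level $x$ to level $K$. Let $U(y)=\{t:\tilde w(t)>y\}$, and let $p_j$ be the larger of $K$ and the maximum of $\tilde w$ on $\tilde W_j$. By (3), $N\le11p_j$ while $j$ runs. Thus
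$$\sum_j\frac{s_j\,\mathbb EL_j}{p_j}\le11P.\tag{8}$$

For $y\ge K$, call a maximal interval $R$ of $U(y)$ *tall* if it meets $U(4y)$. Let $p>4y$ be the maximum of $\tilde w$ on such an $R$, attained at time $t$. Consider the doubled windows containing $t$. Those that start before $R$ have total size at most $y$, and so do those that end after $R$. The rest lie inside $R$, have $p_j=p$, and have total size at least $p/2$. They contribute at least $1/2$ to the sum in (8). Hence $U(y)$ has at most $22P$ tall intervals.

Let $\theta=\mu+\sqrt z\ge4$ and $y_i=K\theta^i$, and let $n$ be the least integer with $y_n\ge x$. Since $\theta^2\ge\mu+z$, we have $\mu n\le CF$. We also have $\theta\le CF$. This is clear if $z\le\mu^2$, and otherwise it follows from $\ln(\mu+z)\le2\sqrt z$.

Split $U(y_i)$ into two parts.

- Times within distance $2\rho\mu$ of $U(4y_{i+1})$ are within that distance of a tall interval of $U(y_{i+1})$. Their measure is at most $|U(y_{i+1})|+88\rho\mu P$.
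- At any other time of $U(y_i)$, every doubled window containing that time has $y_i<p_j\le4y_{i+1}$, because its length is at most $2\rho\mu$. These times have measure at most
$$\sum_{j:\,y_i<p_j\le4y_{i+1}}\frac{2s_ju_j}{y_i}\ \le\ 8\rho\theta\sum_{j:\,y_i<p_j\le4y_{i+1}}\frac{s_j\,\mathbb EL_j}{p_j}.$$

Each $p_j$ lies in at most two of the ranges $(y_i,4y_{i+1}]$. Summing over $0\le i<n$ and using (8),
$$|U(K)|\le|U(y_n)|+88\rho\mu nP+176\rho\theta P.$$
Lemma 3 and (7) give $|U(y_n)|\le2\rho V(x)\le C\mu P$. Outside $U(K)$, inequality (3) gives $\bar v\le11K\delta$. Hence
$$V(1)\le|U(K)|+11KP\le CFP.$$
Since $K=O(\log\mu)$, this proves the density guarantee in both cases.

**Usage time.** Integrate (2) over the times when the system is non-empty. We have $\int w\le\rho\int\bar v$, and by (4) and the bound on $G$,
$$\int J\le6\sum_{D\text{ heavy}}|D|\le6\rho\int G\le12\rho\sqrt K\int\bar v.$$
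Thus
$$\mathbb E\int N\le C\sqrt K\,\Big(\mathbb E\,|\{t:v(t)>0\}|+\mathbb E\int v\Big).$$
Each term in parentheses is at most the expected optimal usage time. This completes the proof of Theorem 2. □
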